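# Regularizing conjunctive features beyond generalized hypertree width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barceló, Baumgartner, Dalmau and Kimelfeld showed that separability and classification take polynomial time for conjunctive features of bounded generalized hypertree width. They asked for an extension to fractional hypertree width and submodular width. We give such an extension. For fractional hypertree width k, both problems can be solved in time $(2^r n)^{O(1)}$ on inputs of size n and arity r. If the features used may have width $k+\varepsilon$, time $n^{O(\log n)}$ suffices for every arity. For bounded submodular width we classify in quasi-polynomial time, using features of polylogarithmic generalized hypertree width. The two fractional bounds are unconditionally optimal up to constants in the exponent. In particular, exact separability is EXPTIME-complete for every fixed rational $k>1$.

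**Keywords:** Classification; Conjunctive queries; Separability; Fractional hypertree width; Submodular width

## 1. Introduction

*Context.* In the framework of Kimelfeld and Ré [9], each entity of a database is described by the feature queries that select it, and a linear classifier is trained on these descriptions. Deciding whether some conjunctive queries (CQs) separate a given labeling is coNP-complete [9]. The central result of Barceló, Baumgartner, Dalmau and Kimelfeld [2, Theorems 5.3, 5.9 and 7.4] is that a constant bound on the generalized hypertree width (ghw) of the features makes the problem tractable. One can then also minimize the training error and classify new entities in polynomial time, although the features may be exponentially large.

*The problem.* Queries remain easy to evaluate under weaker restrictions: bounded fractional hypertree width (fhw) [8] and, in the parameterized sense, bounded submodular width (subw) [16]. Extending the theorem to these widths is posed as future work in [2, Section 9]. These restrictions go beyond bounded ghw only when the arity is unbounded. We therefore take the schema as part of the input, as the theorem of [2] does.

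There are two obstacles. First, the algorithm of [2] solves a game on the sets covered by k facts, and there can be exponentially many maximal sets with a fractional cover of weight k. Second, small submodular width need not be witnessed by any single tree decomposition. Lanzinger [12], building on Korchemna et al. [11], showed that a hypergraph with vertex set V and bounded submodular width has fhw $O(\log|V|)$. That does not suffice here, since a separating feature is not part of the input and can be far larger than the database.

*Our proposal.* We measure the bags of a feature by their images in the training database. We also distinguish the class of features we compete against from the class we use, which may be larger.

*Our results on separability and classification.* Table 1 summarizes the results. The polynomial bound of [2] extends exactly to bounded fhw on databases of logarithmic arity. With an arbitrarily small increase in width, it extends to databases of bounded VC dimension, and becomes quasi-polynomial on all databases. For submodular width we prove that anything such features separate is also separated by features of ghw $O(\log^3 n)$, regardless of the size of the original features. Each algorithm also handles inseparable data, and none writes down a feature.

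**Table 1.** Input size n, arity r, fixed k. The lower bounds hold for rational $k>1$ and sufficiently small $\varepsilon>0$.

| Competing features | Features used | Time | Unconditional lower bound |
|---|---|---|---|
| ghw ≤ k | ghw ≤ k | $n^{O(1)}$ [2] | |
| fhw ≤ k | fhw ≤ k | $(2^r n)^{O(1)}$ | not $2^{o(r)}n^{O(1)}$ |
| fhw ≤ k | fhw ≤ k + ε | $n^{O(\log n)}$ | not $n^{o(\log n)}$ |
| subw ≤ k | ghw $O(\log^3 n)$ | $n^{O(\log^3 n)}$ | |

*Further results.* The lower bounds show that a polynomial-time extension to all databases is impossible. The closest earlier bounds concern the existential pebble game. Kolaitis and Panttaja [10] proved it EXPTIME-complete when the number of pebbles is part of the input, and Berkholz [3] proved an unconditional $n^{\Omega(k)}$ bound for k pebbles. Our bounds hold for a fixed width. Recognizing small fhw, which is NP-hard [7], is a different question. So is indistinguishability by homomorphism counts, which Aivasiliotis et al. [1] study for ghw and for a fractional variant.

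*Organization of the paper.* Section 2 fixes notation, Section 3 states the results, and Section 4 develops the game. Sections 5 and 6 give the algorithms, Section 7 gives the lower bounds, and Section 8 concludes.

## 2. Preliminaries

*Features and separability.* A database D is a finite set of facts. Its *entities* are the elements of a distinguished unary relation η. A *feature query* $q(x)$ is a CQ without constants that contains the atom $\eta(x)$. It *selects* e in D if some homomorphism from q to D maps x to e.

A *statistic* $\Pi=(q_1,\dots,q_t)$ gives each entity a vector in $\{1,-1\}^t$ recording which queries select it. A *training database* $(D,\lambda)$ has a labeling λ of its entities by ±1. A pair $(\Pi,\Lambda)$, with Λ a linear threshold function, *separates* $(D,\lambda)$ if Λ maps the vector of every entity to its label.

The problem $\mathcal L$-Sep asks whether $(D,\lambda)$ is *$\mathcal L$-separable*, that is, separated by a pair whose features lie in $\mathcal L$. In $\mathcal L$-Cls this is promised, and we must label a second database $D'$ according to some such pair.

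*Covers.* We view a database as a hypergraph with one edge per fact. We view a query as a hypergraph on its quantified variables with one edge per atom; as in [2,5], the free variable is omitted. For a weight function α we write $\alpha(S)=\sum_{v\in S}\alpha(v)$.

A *fractional cover* of a vertex set S gives nonnegative weights to the edges so that each vertex of S receives total weight at least 1. Its least total weight is $\rho^*(S)$. A *fractional independent set* is a nonnegative vertex weighting α under which every edge has weight at most 1. By duality, $\rho^*(S)=\max_\alpha\alpha(S)$.

Let $k\ge1$ and let b be a positive integer. We call S *$(k,b)$-covered* if there is a list of b edges, repetitions allowed, such that each vertex of S lies in at least $b/k$ of them. We call S *$(k,\infty)$-covered*, or simply *k-covered*, if $\rho^*(S)\le k$. These properties pass to subsets and to homomorphic images, and every $(k,b)$-covered set is k-covered.

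*Widths.* A *tree decomposition* is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a subtree. Let $\mathbf{FHW}(k,b)$ consist of the queries with a tree decomposition into $(k,b)$-covered bags. This class is closed under conjunction. The usual classes are
$$\mathbf{GHW}(k)=\mathbf{FHW}(k,k)\quad(k\text{ an integer}),\qquad \mathbf{FHW}(k)=\mathbf{FHW}(k,\infty).$$

Consider the monotone submodular set functions that vanish on ∅ and are at most 1 on each edge. A query is in $\mathbf{SUBW}(k)$ if, for each such function, some tree decomposition has all bags of value at most k [16]. Requiring this only for fractional independent sets defines the class $\mathbf{ADW}(k)$ of *adaptive width* at most k [15]. By [15,16],
$$\mathbf{FHW}(k)\subseteq\mathbf{SUBW}(k)\subseteq\mathbf{ADW}(k).$$

## 3. The learning problem

We treat separability, classification and error minimization together.

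> **Problem:** $(\mathcal L,\mathcal L')$-Learn
>
> **Input:** A training database $(D,\lambda)$ and a database $D'$
>
> **Output:** Labelings μ of D and μ′ of $D'$ such that
> 1. a single pair with features in $\mathcal L'$ separates both $(D,\mu)$ and $(D',\mu')$; and
> 2. no $\mathcal L$-separable labeling of D has fewer disagreements with λ than μ has.

When $\mathcal L'=\mathcal L$, this solves $\mathcal L$-Sep (test whether $\mu=\lambda$), $\mathcal L$-Cls, and their approximate versions from [2, Section 7]. The theorem of [2] gives polynomial time for $\mathcal L=\mathcal L'=\mathbf{GHW}(k)$.

Let n be the input size. Let m be the number of facts of D and r their largest arity, both taken to be at least 2. A set F of facts is *shattered* if for every $F'\subseteq F$ some element of D occurs in exactly those facts of F that belong to $F'$. Let $\mathrm{vc}(D)$ be the largest size of a shattered set. Each fact of a shattered set F has at least $2^{|F|-1}$ elements, so $\mathrm{vc}(D)\le1+\log_2 r$.

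**Theorem 3.1.** *Fix rationals $k\ge1$ and $\varepsilon>0$.*

1. *$(\mathbf{FHW}(k),\mathbf{FHW}(k))$-Learn is solvable in time $(2^rn)^{O(1)}$.*
2. *$(\mathbf{FHW}(k),\mathbf{FHW}(k+\varepsilon))$-Learn is solvable in time $n^{O(1+\mathrm{vc}(D))}$, and hence in time $n^{O(\log n)}$.*
3. *$(\mathbf{ADW}(k),\mathbf{GHW}(K))$-Learn is solvable in time $n^{O(K)}$ for some $K=O(\log m\,\log^2r)$. The same holds with $\mathbf{SUBW}(k)$ in place of $\mathbf{ADW}(k)$.*

Since $\mathbf{FHW}(1)=\mathbf{GHW}(1)$, the case $k=1$ is tractable by [2]. Every larger rational width behaves differently.

**Theorem 3.2.** *For every rational $k>1$ there are $\varepsilon,\gamma>0$ such that the following hold for deterministic algorithms.*

1. *$\mathbf{FHW}(k)$-Sep is EXPTIME-complete and cannot be solved in time $2^{\gamma r}n^{O(1)}$.*
2. *No algorithm with running time $O(n^{\gamma\log n})$ distinguishes $\mathbf{FHW}(k)$-separable inputs from inputs that are not $\mathbf{FHW}(k+\varepsilon)$-separable. In particular, none solves the problem in Theorem 3.1(2).*
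3. *If $k<3/2$, both statements also hold with $\mathbf{SUBW}$ or $\mathbf{ADW}$ in place of $\mathbf{FHW}$.*

## 4. The fractional cover game

This section adapts the cover game of Chen and Dalmau [5], and its use in [2], to our covers.

### 4.1. The game

Let e and $e'$ be entities of D and $D'$. A *position on* $S\subseteq\mathrm{dom}(D)$ is a map $g:S\cup\{e\}\to\mathrm{dom}(D')$ such that $g(e)=e'$ and, for each fact f of D, the restriction of g to the elements of f extends to a homomorphism from $\{f\}$ to $D'$.

A *winning strategy* is a nonempty family of positions on $(k,b)$-covered sets with the following property. For each member g on S and each $(k,b)$-covered $S'$, some member on $S'$ agrees with g on $S\cap S'$. We write $(D,e)\to_{k,b}(D',e')$ if a winning strategy exists, and omit b when it is ∞. Leaving out e and $e'$ defines $D\to_{k,b}D'$, for which the next lemma holds with Boolean queries and the same proof.

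**Lemma 4.1.**

1. *Suppose $(D,e)\to_{k,b}(D',e')$. Let h map $q(x)$ homomorphically to D with $h(x)=e$. If q has a tree decomposition whose bags have $(k,b)$-covered images under h, then q selects $e'$ in $D'$.*
2. *$(D,e)\to_{k,b}(D',e')$ holds if and only if every query in $\mathbf{FHW}(k,b)$ that selects e in D also selects $e'$ in $D'$.*

**Proof.** For (1), root the decomposition. Going downwards, choose for each bag B a position $g_B$ on $h(B)$ from the strategy that agrees with the position of its parent. Setting $x\mapsto e'$ and $v\mapsto g_B(h(v))$ for $v\in B$ gives a well-defined map. It is a homomorphism because the quantified variables of each atom lie in one bag. This also proves the forward direction of (2).

For the converse, define a query $q_{S,j}$ for each $(k,b)$-covered S and each $j\ge0$. Its root bag has one variable for each element of $S\setminus\{e\}$. Every fact of D contributes an atom in which e becomes x, the other elements of S become their root variables, and all remaining elements become variables private to that atom. If $j>0$, we also attach a fresh copy of $q_{S',j-1}$ for every $(k,b)$-covered $S'$, identifying the root variables that correspond to $S\cap S'$.

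The root bags, together with one leaf bag per atom, show that $q_{S,j}\in\mathbf{FHW}(k,b)$. This query selects e, so it selects $e'$. Let $\mathcal H_j$ consist of the positions, on all such S, obtained by restricting to the root a homomorphism from $q_{S,j}$ to $D'$ with $x\mapsto e'$. These finite nonempty families decrease with j. Once $\mathcal H_{j+1}=\mathcal H_j$, this family is a winning strategy. □

**Lemma 4.2.** *Given a family $\mathcal F$ of $(k,b)$-covered sets that includes all maximal ones, we can decide $(D,e)\to_{k,b}(D',e')$ in time polynomial in $|\mathcal F|$ and $n^k$. For finite $b\ge k$, we can decide it in time $n^{O(b)}$.*

**Proof.** The positions on S are the solutions of a constraint system with one constraint per fact. Grohe and Marx [8] show that the solutions of a system of size n with fractional cover number at most k can be listed in time $n^{k+O(1)}$.

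List all positions on members of $\mathcal F$. Repeatedly delete a position if, on some member of $\mathcal F$, no remaining position agrees with it. Positions of a winning strategy are never deleted. Conversely, if any positions survive, their restrictions form a winning strategy.

For finite b, let $\mathcal F$ contain, for each list of b facts, the set of elements occurring in at least $b/k$ of them. □

### 4.2. Separability and classification

The next proof combines the triangular construction of [9,2] with the majority rule of [2, Theorem 7.4].

**Proposition 4.3.** *Suppose that for every $q\in\mathcal L$ and every homomorphism $h:q\to D$, some tree decomposition of q has only bags with $(k,b)$-covered images under h. Then $(\mathcal L,\mathbf{FHW}(k,b))$-Learn on input $(D,\lambda),D'$ reduces in polynomial time to tests of $\to_{k,b}$ with D on the left.*

**Proof.** For an entity e of D and an entity f of D or $D'$, write $e\preceq f$ if there is a winning strategy from $(D,e)$ to f in its database. By Lemma 4.1(2), this is a preorder on the entities of D. Let μ give each equivalence class its majority label under λ. By Lemma 4.1(1), every $\mathcal L$-separable labeling is constant on each class. None is therefore closer to λ than μ.

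Choose representatives $e_1,\dots,e_t$ of the classes so that $e_i\preceq e_j$ implies $i\le j$. For each entity f of either database with $e_i\not\preceq f$, some query in $\mathbf{FHW}(k,b)$ selects $e_i$ but not f. The conjunction $q_i$ of these queries and $\eta(x)$ selects exactly the entities f with $e_i\preceq f$. Define
$$w_j=\mu(e_j)-\sum_{i<j,\ e_i\preceq e_j}w_i,\qquad \mathrm{score}(f)=\sum_{i:\ e_i\preceq f}w_i .$$
The score is an affine function of the vector given by $(q_1,\dots,q_t)$, and it equals μ on the entities of D. Set $\mu'(f)=1$ exactly when $\mathrm{score}(f)\ge0$. The weights have $O(t)$ bits, and the computation uses only $\preceq$. □

Games can also be turned into training databases. For a database C and a fresh element e, let
$$e\cdot C=\{\eta(e)\}\cup\{R(e,\bar c): R(\bar c)\in C\}.$$
For A and B with disjoint domains, let $D_{A,B}=e\cdot(A\cup B)\ \cup\ e'\cdot B$, with e labeled 1 and $e'$ labeled −1.

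**Lemma 4.4.** *$D_{A,B}$ is $\mathbf{FHW}(k,b)$-separable if and only if $A\not\to_{k,b}B$.*

**Proof.** If $A\not\to_{k,b}B$, some Boolean query of the required width holds in A and fails in B. Insert x as the first argument of every atom and add $\eta(x)$. The resulting feature selects e but not $e'$.

Suppose $A\to_{k,b}B$. Sending $e'$ to e is an endomorphism of $D_{A,B}$, so every feature selecting $e'$ selects e. Conversely, let $q\in\mathbf{FHW}(k,b)$ select e through h. Let Z be the set of variables mapped into $\mathrm{dom}(A)$. Take the atoms that meet Z and delete their first arguments. This gives a Boolean query on Z that holds in A, and restricting the bags of q to Z shows that it has the required width. It therefore has a homomorphism g to B.

Use g on Z, send the variables with image e to $e'$, and keep h elsewhere. This homomorphism shows that q selects $e'$. Hence no statistic from the class distinguishes the two entities. □

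## 5. Bounded fractional hypertree width

### 5.1. Exact width

Theorem 3.1(1) rests on a count of the k-covered sets. The obvious bound is $n^{O(kr)}$. We improve it by a chain-rule argument in the spirit of the entropy method of Friedgut and Kahn [6].

**Lemma 5.1.** *The database D has at most $(kr+1)\big(m\,2^{(k+1)r}\big)^k$ sets that are k-covered.*

**Proof.** Such a set has at most $kr$ elements. Fix a size $s\ge1$, and suppose there are $M\ge1$ covered sets of that size. Order the domain and write each of them as an increasing sequence $S=(v_1,\dots,v_s)$. Among the sequences beginning with $v_1,\dots,v_{i-1}$, let $p_i(S)$ be the fraction that continue with $v_i$. Then $\prod_i p_i(S)=1/M$.

A fractional cover w of S of weight at most k satisfies
$$\sum_f w_f\sum_{i:\,v_i\in f}\log\frac1{p_i(S)}\ \ge\ \log M .$$
So for some fact f, the set $I=\{i:v_i\in f\}$ has $\prod_{i\in I}p_i(S)\le M^{-1/k}$. Equivalently, $\prod_{i\notin I}p_i(S)\ge M^{1/k-1}$. Choose such an f, and call $(I,\{v_i:i\in I\})$ the *signature* of S. There are at most $m2^{r+s}$ signatures.

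Fix a signature and generate a sequence from left to right. At indices in I, use the prescribed elements in increasing order. At other indices, sample according to the continuation fractions. Stop if the current prefix belongs to none of the M sequences. Each S with this signature is produced with probability $\prod_{i\notin I}p_i(S)$, so at most $M^{1-1/k}$ sets share a signature. Thus $M^{1/k}\le m2^{r+s}$. Summing over s gives the bound. □

**Proof of Theorem 3.1(1).** The k-covered sets are closed under subsets, and linear programming tests membership. We can therefore list them with polynomial overhead by adding one element at a time. Apply Lemmas 5.1 and 4.2 and Proposition 4.3 with $b=\infty$. □

The resulting polynomial bound for logarithmic arity covers databases that no fixed ghw can separate.

**Example 5.2.** For $t\ge2$, let the elements of A be the $M=\binom{2t}{t}$ subsets of size t of $\{1,\dots,2t\}$. For each i, one fact with symbol $R_i$ lists the subsets containing i. A binary relation E joins all distinct elements. Let B have $M-1$ elements, with E interpreted as inequality and each $R_i$ as the full relation. The arity of $D_{A,B}$ is at most logarithmic in its size.

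Weight $1/t$ on each $R_i$-fact shows that $\mathrm{dom}(A)$ is 2-covered. There is no homomorphism from A to B, so $D_{A,B}$ is $\mathbf{FHW}(2)$-separable.

Any $\lfloor t/2\rfloor$ facts lie within the union of at most t of the $R_i$-facts, and so miss an element. Injective partial maps then form a winning strategy. By Lemma 4.4, $D_{A,B}$ is not $\mathbf{GHW}(\lfloor t/2\rfloor)$-separable. □

### 5.2. Slightly larger width

For arbitrary arity we round covers by sampling. VC dimension was used earlier to approximate the fhw of a given hypergraph in [7].

We use the following sampling theorem [13]. There is a constant C such that, for every distribution on a finite set, every family of subsets of VC dimension at most v, and every integer $b\ge C(v+1)/\delta^2$, some list of b points approximates the probability of each subset in the family within δ.

**Proof of Theorem 3.1(2).** Let S be a nonempty k-covered set. Normalizing its cover gives a distribution on facts under which each element of S occurs with probability at least $1/k$. Apply the sampling theorem to the sets $\{f: a\text{ occurs in }f\}$, for $a\in\mathrm{dom}(D)$, with $\delta=1/k-1/(k+\varepsilon)$. It follows that S is $(k+\varepsilon,b)$-covered, for an integer $b\ge k+\varepsilon$ that is $O(1+\mathrm{vc}(D))$ and independent of S.

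Exhaustive search computes $\mathrm{vc}(D)$ in time $n^{O(1+\mathrm{vc}(D))}$. Now apply Proposition 4.3 and Lemma 4.2 with parameters $(k+\varepsilon,b)$. □

## 6. Bounded submodular width

We show that a query of small adaptive width has a single decomposition whose bags have easily covered images. The bound does not depend on the size of the query. In this section the constants in $O(\cdot)$ are absolute.

**Theorem 6.1.** *Let $q\in\mathbf{ADW}(k)$ and let h be a homomorphism from q to D. Then q has a tree decomposition in which every bag B satisfies, in D,*
$$\rho^*(h(B))=O\big(k^2\log m\,\log(kr)\big).$$

Let V be the set of quantified variables of q. Let Γ be the graph on V joining variables that share an atom. Define $\tau(X)=\rho^*(h(X))$, which is monotone and subadditive. The *color* of an atom is the fact to which h maps it.

### 6.1. Balanced separators

**Lemma 6.2.** *For every $\omega:V\to\mathbb R_{\ge0}$ there is $X\subseteq V$ with $|X|=O(k^2r)$ and $\tau(X)=O(k^2\log m)$ such that each component of $\Gamma-X$ has weight at most $\frac23\omega(V)$.*

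We first explain the idea. As in Lanzinger [12], minimax gives a fractional separator. As in Korchemna et al. [11], we cut at a random distance. The new step is to charge all atoms of one color together, using the covering argument behind the Hardy–Littlewood maximal inequality. This replaces the loss $\log|V|$ by $\log m$.

**Proof.** *Step 1: lengths.* Call $B\subseteq V$ balanced if each component of $\Gamma-B$ has weight at most $\omega(V)/2$. Every tree decomposition has a balanced bag. Hence for every fractional independent set α, some balanced B has $\alpha(B)\le k$. By the minimax theorem, there is a random balanced set B with $\mathbb E\,\alpha(B)\le k$ for all α. Linear programming duality then gives weights $y_a\ge0$ on the atoms with
$$\sum_a y_a\le k,\qquad \ell(v):=\sum_{a\ni v}y_a\ \ge\ \Pr[v\in B].$$
In particular, $\ell(V)\le kr$.

The *length* of a path is the sum of ℓ over its vertices, including both ends. Let $\mathrm{Ball}(z)$ contain the vertices joined to z by a path of length at most $1/4$. Each such path avoids B with probability at least $3/4$. The component of z in $\Gamma-B$, taken to be empty if $z\in B$, thus has expected weight at least $\frac34\omega(\mathrm{Ball}(z))$. Therefore
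$$\omega(\mathrm{Ball}(z))\le\tfrac23\,\omega(V).\tag{1}$$

*Step 2: centers.* The set $X_0=\{v:\ell(v)\ge1/32\}$ has $|X_0|\le32kr$ and $\tau(X_0)\le32k$. We are done unless $\Gamma-X_0$ has a component C of weight greater than $\frac23\omega(V)$. Such a component is unique.

Let $\mathrm{dist}(u,v)$ be the least length of a path from u to v inside C. Choose a maximal set $Z\subseteq C$ whose distinct members are at distance greater than $1/8$. Every vertex of C is within distance $1/8$ of some member of Z.

We claim that $|Z|\le64k$. Assume $|Z|\ge2$. For each $z\in Z$, take an induced path in C from z to another member of Z, and let $P_z$ be its shortest prefix of length at least $1/32$. This prefix has length less than $1/16$. No atom meets two of the prefixes, since their centers would then be at distance less than $1/8$. An atom contains at most two vertices of an induced path, so the atoms meeting $P_z$ have total weight at least $1/64$. The claim follows.

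*Step 3: one cut.* Fix $z\in Z$, and give each $v\in C$ the interval
$$I(v)=[\,\mathrm{dist}(z,v)-\ell(v),\ \mathrm{dist}(z,v)\,].$$
Adjacent vertices have intersecting intervals. Choose θ uniformly in $[1/8,1/4]$, and let $Y=\{v\in C:\theta\in I(v)\}$. Consider a connected subset of $C\setminus Y$ that contains a vertex within distance $1/8$ of z. All its intervals lie to the left of θ, so it is contained in $\mathrm{Ball}(z)$.

We have $\mathbb E|Y|\le8kr$, and almost surely $\ell$ is positive on Y. For a fact f of D, let $y_f$ be the total weight of the atoms of color f, and let $\ell_f(v)$ be the weight of those that contain v. Define
$$w_f=\max_{v\in Y}\frac{\ell_f(v)}{\ell(v)}\in[0,1],$$
with $w_f=0$ if Y is empty. Since $\sum_f\ell_f(v)=\ell(v)$, and $\ell_f(v)>0$ implies that $h(v)$ occurs in f, these weights form a fractional cover of $h(Y)$.

Fix f and $\beta>0$, and let $U=\{v\in C:\ell_f(v)>\beta\ell(v)\}$. Select an independent set $J\subseteq U$ of Γ greedily, in order of decreasing ℓ. No atom contains two members of J, so $\ell(J)\le y_f/\beta$.

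Every $u\in U$ equals or is adjacent to some $v\in J$ with $\ell(v)\ge\ell(u)$. Thus $I(u)$ lies in the interval with the same center as $I(v)$ and three times its length. The intervals of U therefore have a union of measure at most $3y_f/\beta$, and $\Pr[w_f>\beta]\le24y_f/\beta$. Integrating gives
$$\mathbb E\,w_f\le\frac1m+\int_{1/m}^1\frac{24y_f}{\beta}\,d\beta=\frac1m+24y_f\ln m .$$
Hence $\mathbb E\,\tau(Y)\le1+24k\ln m$. By Markov's inequality, some outcome $Y_z$ satisfies both $|Y_z|\le24kr$ and $\tau(Y_z)\le3+72k\ln m$.

Finally, let $X=X_0\cup\bigcup_{z\in Z}Y_z$. Step 2 gives the required bounds on $|X|$ and $\tau(X)$. Each component of $C\setminus X$ lies in one of the balls, so (1) bounds its weight. □

### 6.2. The decomposition

We use the recursive scheme of Robertson and Seymour [17]. Splitting a boundary need not reduce τ, because different parts may have the same image. We therefore increase the weight of a boundary vertex as it gets older, which forces old separators to disappear.

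**Proof of Theorem 6.1.** Let $s=O(k^2r)$ exceed the size bound of Lemma 6.2 by one. A recursive call receives a nonempty connected set C and a weighting ω of its outside neighborhood $N(C)$, of total weight at most $6s$. The first calls are on the components of Γ, whose neighborhoods are empty.

Apply Lemma 6.2 to ω, extended by zero to V, and add one vertex of C to obtain X. Create the bag $N(C)\cup(X\cap C)$, and recurse on the components $C'$ of $C\setminus X$. Give a vertex $v\in N(C')$ weight 1 if $v\in X$, and weight $\frac54\omega(v)$ otherwise. The vertices of the second kind belong to $N(C)$ and to the component of $\Gamma-X$ containing $C'$. The new total is thus at most
$$s+\tfrac54\cdot\tfrac23\cdot6s=6s.$$

The sets C shrink, so the recursion ends. Distinct children have disjoint, nonadjacent sets $C'$, and each $N(C')$ lies in both the parent's and the child's bag. By induction, each call produces a tree decomposition of the graph induced on $C\cup N(C)$. Joining the first calls under an empty bag gives one of Γ. It is also one of q, because every clique lies in a bag.

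A vertex of weight $(5/4)^j$ belongs to the set X chosen $j+1$ levels above, and $(5/4)^j\le6s$. Each bag is therefore contained in the union of $O(\log s)$ sets X, each with $\tau(X)=O(k^2\log m)$. □

**Proof of Theorem 3.1(3).** In a hypergraph with edges of size at most r, every vertex set S has an integral cover of size at most $(1+\ln r)\rho^*(S)$ [14]. The bag images in Theorem 6.1 are thus $(K,K)$-covered for an integer $K=O(k^2\log m\,\log(kr)\log r)$. Apply Proposition 4.3 and Lemma 4.2. □

In particular, every $\mathbf{ADW}(k)$-separable training database is $\mathbf{GHW}(K)$-separable. By Example 5.2, K cannot depend on k alone.

## 7. Lower bounds

Write $k=c/d$ with integers $c>d\ge2$. As usual, we think of Spoiler as choosing covered sets and of Duplicator as answering with positions.

The set held by Spoiler will store a configuration of an alternating machine. Fractional covers allow exponentially many such sets, while preventing him from holding two configurations at once. Each step of the machine passes through a gadget that uses his entire budget. This idea comes from the one-way switches of [10,3].

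### 7.1. Register games

A *register game* has p registers, each with $2^\ell$ possible values. A *token* is a pair $(i,a)$ of a register and a value. A *configuration* is a set containing exactly one token of each register.

The game also has states and rules. Each state u has a set $W_u$ of writable registers, and is *open* if $W_u\ne\emptyset$. A rule s has a source state $u_s$, a set $T_s$ of tokens called its *test*, and a possibly empty set $U_s$ of target states. In the initial state $u_0$ every register is writable, and no rule has $u_0$ as a target.

*Winning* pairs are defined inductively. A pair $(u,X)$ is winning if there are a rule s with source u and a configuration $X'\subseteq T_s$, agreeing with X outside $W_u$, such that $(u',X')$ is winning for every $u'\in U_s$. The game is *won* if $(u_0,X)$ is winning; this does not depend on X.

We require the game to be *buffered*. This means that a rule with an open source or an open target is the only rule with its source, has a test containing all tokens, and has a single target. Moreover, its source and target are not both open.

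**Lemma 7.1.** *Fix an alternating machine with one binary tape. Given an initial tape on which it uses at most $p\ell$ cells, we can construct, in time polynomial in p and $2^\ell$, a buffered register game that is won if and only if the machine accepts.*

**Proof.** Each register stores ℓ cells. There is a state, which is not open, for each machine state and head position. Suppose the head is in register i. For each value a, we add rules whose test requires register i to hold a. An existential state has one such rule per applicable transition. A universal state has a single such rule, with one target per applicable transition. We treat accepting states as universal and rejecting states as existential, both without transitions.

The target for a transition begins a fresh path $u_1\to u_2\to u_3$ of rules with trivial tests. Only $u_2$ is open, and $W_{u_2}=\{i\}$. The single rule of $u_3$ tests that register i has its correct new value, and leads to the next machine state and head position.

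Similarly, $u_0$ leads by a rule with trivial test to a fresh state. The single rule of that state tests the initial tape and starts the machine. The definition of winning now coincides with alternating acceptance. □

### 7.2. Frames

Let $k\le k'<k+1/d$. A *$k'$-frame* consists of a set G of new elements called *guards*, a multiple N of c, and families $\mathcal E_1,\dots,\mathcal E_N$ of *blocks*. A block is a set of guards and tokens. We require two properties.

- **(F1)** For each configuration X, we can choose one block from each family so that every element of $G\cup X$ lies in at least $N/k$ of the chosen blocks.
- **(F2)** For distinct tokens $v,v'$ of one register, there is $\alpha:G\cup\{v,v'\}\to[0,1/2]$ of total weight greater than $k'$ under which every block has weight at most 1.

**Lemma 7.2.**

1. *If $\ell=1$ and $p\ge3$ is a multiple of d, a k-frame with $O(p)$ guards can be built in time polynomial in p.*
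2. *If $p=\ell$, a $(k+\frac1{50d})$-frame can be built in time $2^{O(\ell)}$.*

**Proof.** Both frames have the following form. Take a multiple $L\ge3$ of d, and put $N=kL$ and $[L]=\{1,\dots,L\}$. The guards form a family of L-element subsets of $\mathbb Z_N$ that contains $[L]$ and is closed under cyclic shifts. Let $G_t$ be the set of guards containing t, so that $|G_t|=|G|/k$.

For $t>L$, the only block of $\mathcal E_t$ is $G_t$. For $t\le L$, its blocks are the sets $G_t\cup Y$ with Y in a family $\mathcal Y_t$ of token sets. Every configuration will be contained in some member of each $\mathcal Y_t$, which gives (F1).

For (F2), fix $v,v'$. Let Δ be the set of $t\le L$ such that no member of $\mathcal Y_t$ contains both. Take an optimal fractional cover of $G\cup\{v,v'\}$ by blocks. Write its weight as $k+\delta$, and let $w(t)$ be its weight on $\mathcal E_t$. Every guard g has $w(g)\ge1$, and the average of $w(g)$ over the guards is $1+\delta/k$. Thus $\delta\ge0$. Adding the covering inequalities of v and $v'$ gives
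$$2\le 2w([L])-w(\Delta).\tag{2}$$

By duality, there is a weighting $\alpha_1$ of $G\cup\{v,v'\}$, with values in $[0,1]$ and total weight $k+\delta$, that gives every block weight at most 1. Let $\alpha_0$ give each guard weight $k/|G|\le k/N\le1/3$. Then $\frac34\alpha_0+\frac14\alpha_1$ has values at most $1/2$, gives every block weight at most 1, and has total weight $k+\delta/4$. It remains to bound δ from below.

(1) Let $L=p$. The guards are the shifts of $[L]$ and of $\{1,\dots,L-1,L+1\}$. The family $\mathcal Y_t$ has two members: all tokens except $(t,0)$, and all tokens except $(t,1)$. Here $|\Delta|=1$.

If $\delta=0$, every guard has $w(g)=1$. Comparing corresponding shifts of the two sets gives $w(t)=w(t+1)$ for all t. So w is constantly $1/L$, contradicting (2). Hence $\delta>0$.

(2) Let $L=6d\ell$, and take all L-element subsets as guards. Identify the $2^\ell$ values with words in $\{0,1\}^L$ at pairwise Hamming distance at least $L/4$. A greedy choice finds such words, since a ball of that radius has at most $2^{0.82L}$ words. Let $\mathcal Y_t$ consist of the sets $\{(i,a):a_t=\sigma_i\}$ for $\sigma\in\{0,1\}^p$. Then $j:=|\Delta|\ge L/4$.

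Averaging over the guards that contain Δ gives
$$w(\Delta)+\frac{L-j}{N-j}\big(k+\delta-w(\Delta)\big)\ge1 .$$
This rearranges to $(k-1)L\,w(\Delta)\ge(k-1)j-(L-j)\delta$. As $k-1\ge1/d$, we obtain $w(\Delta)\ge\frac14-d\delta$.

The c shifts of $[L]$ by multiples of $L/d$ cover each index d times. Their weights sum to $c+d\delta$ and each is at least 1, so $w([L])\le1+d\delta$. Now (2) yields $\delta\ge1/(12d)$, and $\delta/4>1/(50d)$. □

### 7.3. The reduction

**Proposition 7.3.** *From a buffered register game and a $k'$-frame we can construct, in time polynomial in their sizes, databases A and B of arity $O(|G|+p2^\ell)$ with the following property. If the game is won, then $A\not\to_kB$. Otherwise, $A\to_{k'}B$.*

**Proof.** A *wire* is either a single guard or the set of all tokens of one register. The state $u_0$ *protects* every wire. Any other state u protects the wires of the registers in $W_u$.

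We describe A and B as a constraint system whose variables are the elements of A. Each constraint has its own relation symbol. Its scope is a fact of A, and its permitted tuples are facts of B.

*Variables.* Guards and tokens have values 0 and 1. So does a variable $z_u$ for each state u. For each rule s, and for an additional start symbol $s_0$, there is a set $P_s=\{y_{s,j}:j\in\mathbb Z_c\}$ of *gadget variables*.

A gadget variable takes as its value either one of $c-1$ *colors* or a *declaration*. For $s_0$, the only declaration is "$u_0$ on". For a rule s, the declarations are "$u_s$ off", "$u'$ on" for each $u'\in U_s$, and "β broken" for each wire β.

*Binary constraints.*

- **(C1)** Distinct variables of one $P_s$ do not have the same color.
- **(C2)** If a gadget variable declares "u on", then $z_u=1$. If it declares "u off", then $z_u=0$. If it declares "β broken", then each element of β has value 1.
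- **(C3)** If $z_u=1$, each element of a wire protected by u has value 0.

Each condition is imposed separately on every pair of variables concerned.

*Wide constraints.* Let $P_{s,t}=\{y_{s,t+1},\dots,y_{s,t+d}\}$. For all $t\le N$ and $E\in\mathcal E_t$, we use the scopes

- $P_{s_0,t}$;
- $P_{s,t}\cup\{z_{u_s}\}\cup\big(E\cap(G\cup T_s)\big)$, for each rule s;
- $\{y,z_u\}\cup E$, for each gadget variable y and state u.

A tuple is permitted if the set of guards and tokens with value 1 is empty or is the intersection of the scope with one wire. Each scope has at most $d+1$ other variables, so these relations have polynomial size.

**Claim 1.** *For a configuration X, the following sets are k-covered: $P_{s_0}$; every $\{y,z_u\}\cup G\cup X$; and $P_s\cup\{z_{u_s}\}\cup G\cup X$ whenever $X\subseteq T_s$. Moreover, every $k'$-covered set S satisfies:*

- **(S1)** *If $G\subseteq S$, then S has at most one token of each register.*
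- **(S2)** *If $P_{s_0}\subseteq S$, then $S=P_{s_0}$. If $P_s\subseteq S$ for a rule s, then $S\subseteq P_s\cup\{z_{u_s}\}\cup G\cup T_s$.*

*Proof.* For the first assertion, use (F1) to choose one scope of the appropriate kind for each t, and give it weight $k/N$. Each variable of $P_s$ lies in $P_{s,t}$ for exactly $N/k$ values of t.

The weighting in (F2) is a fractional independent set of A, because its values are at most $1/2$ and the guards and tokens of each wide scope lie in a block. This proves (S1).

If v violates (S2), give weight $1/d$ to every element of $P_s\cup\{v\}$. The scopes built from $P_{s,t}$ contain d of these elements, and every other scope contains at most two. This is a fractional independent set of total weight $k+1/d>k'$, a contradiction. □

**Claim 2.** *If $A\to_kB$, the game is not won.*

*Proof.* Fix a winning strategy. Call $(u,X)$ *reached* if some position in the strategy gives value 1 to $z_u$ and value 0 to all of $G\cup X$.

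By (C1), a position on $P_{s_0}$ has a variable y that declares "$u_0$ on". Move from it to $\{y,z_{u_0}\}\cup G\cup X$. By (C2) and (C3), $(u_0,X)$ is reached.

We show by induction that no winning pair is reached. Suppose $(u,X)$ is reached and is winning through s and $X'$. Move to $P_s\cup\{z_u\}\cup G\cup X'$. The variable $z_u$ keeps value 1. All of $G\cup X'$ has value 0, since (C3) applies to the changed registers. By (C1), some $y\in P_s$ makes a declaration. As $G\cup X'$ meets every wire, (C2) forces this declaration to be "$u'$ on" for some $u'\in U_s$. Moving to $\{y,z_{u'}\}\cup G\cup X'$ shows that $(u',X')$ is reached, contrary to the induction hypothesis. □

**Claim 3.** *If the game is not won, then $A\to_{k'}B$.*

*Proof.* A *plan* consists of a set O of states and at most one *broken* wire. A wire is *exposed* if no state of O protects it, and a broken wire must be exposed. The plan gives value 1 to the variables $z_u$ with $u\in O$ and to the elements of the broken wire. It gives value 0 to all other non-gadget variables. These values satisfy (C3).

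An assignment g on a $k'$-covered set S is *good* if some plan satisfies the following invariants.

- **(I1)** g agrees with the plan on non-gadget variables, repeats no color within any $P_s$, and makes only declarations that are true in the plan.
- **(I2)** If no wire is broken, then S meets every exposed wire. In that case, also, $(u,X)$ is not winning for any $u\in O$ and any configuration X whose tokens on exposed wires belong to S.

A good assignment is a position. Indeed, it extends to any one constraint by using the plan on non-gadget variables and colors on gadget variables, avoiding equal colors in a (C1) constraint. The empty assignment is good: take $O=\emptyset$ and break any wire.

It suffices to show that a good assignment stays good when an element is removed, and has a good extension when an element is added and the set remains $k'$-covered. We can then pass from S to $S'$ through $S\cap S'$, so the good assignments form a winning strategy.

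*Removing an element.* If no wire is broken and an exposed wire no longer meets S, break that wire. This preserves (I1) and makes (I2) vacuous. Otherwise keep the plan.

*Adding a non-gadget variable.* Use its value in the plan. Invariant (I2) could fail only if no wire is broken and a second token is added on an exposed wire. In that case $u_0\notin O$, so all guards are exposed and belong to S. This contradicts (S1).

*Adding $y\in P_s$.* Use an unused color if there is one. Otherwise the other $c-1$ variables of $P_s$ are present and colored, and (S2) applies to $S\cup\{y\}$. In particular, g makes no declarations.

If $s=s_0$, take $O=\{u_0\}$ with no broken wire, and declare "$u_0$ on". Invariant (I2) holds because the game is not won.

Now let s be a rule with source u. If $u\notin O$, declare "u off". Otherwise replace O by $\{u\}$, which preserves (I1) by (S2). If a wire is broken, declare this. If none is broken but an exposed wire misses S, break that wire and declare this.

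In the remaining situation no wire is broken, and (I2) holds for $O=\{u\}$. We choose a target $u'$, set $O=\{u,u'\}$, and declare "$u'$ on". This preserves (I1) by (S2). To choose $u'$ and check (I2), we distinguish two cases.

- *The state u is open.* The rule has a trivial test and a single target $u'$, which is not open. The exposed wires do not change. If $(u,X)$ is not winning, neither is $(u',X)$, so (I2) holds.
- *The state u is not open.* All wires are exposed. By (S1) and (S2), the tokens in S form a configuration $X\subseteq T_s$. Since $(u,X)$ is not winning, we can choose $u'\in U_s$ such that $(u',X)$ is not winning. If $u'$ is not open, (I2) follows. If it is open, let $X'$ agree with X outside $W_{u'}$. Then $(u',X')$ is not winning, because its status does not depend on those registers. Neither is $(u,X')$, because s is the only rule of u and $u'$ is its only target. So (I2) holds again. □

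Claims 2 and 3 prove the proposition. □

### 7.4. Time bounds

**Proof of Theorem 3.2.** Deterministic time $2^{O(s)}$ equals alternating space $O(s)$ for the polynomial bounds s used here [4].

(1) Membership in EXPTIME follows from Theorem 3.1(1). Combine Lemma 7.1, Lemma 7.2(1), Proposition 7.3 and Lemma 4.4. They reduce acceptance in alternating space s to $\mathbf{FHW}(k)$-Sep, in time polynomial in s and with arity $O(s)$. This proves EXPTIME-hardness.

By the time hierarchy theorem, some language $\mathcal K$ is decidable in time $2^{O(\nu)}$, but not in time $O(2^\nu)$, on inputs of length ν. For this language $s=O(\nu)$. An algorithm with time $2^{\gamma r}n^{O(1)}$ would decide $\mathcal K$ too quickly if γ is small enough.

(2) Reduce from $\mathcal K$ using Lemma 7.2(2), with $p=\ell=O(\sqrt\nu)$ and any rational $0<\varepsilon\le1/(50d)$. The reduction takes time at most $2^{C\sqrt\nu}$ for a constant C, so $\log n\le C\sqrt\nu$. Members of $\mathcal K$ give $\mathbf{FHW}(k)$-separable databases. Nonmembers give databases that are not $\mathbf{FHW}(k+\varepsilon)$-separable. Since $n^{\gamma\log n}\le2^{\gamma C^2\nu}$, a small γ again contradicts the choice of $\mathcal K$.

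(3) Choose ε so that $k+\varepsilon<3/2$. It suffices to prove $\mathbf{ADW}(\kappa)\subseteq\mathbf{FHW}(\kappa)$ for $1\le\kappa<3/2$, since the three classes then coincide. Let $q\in\mathbf{ADW}(\kappa)$, with graph Γ as in Section 6.

Suppose Γ has an induced cycle of length at least four. Weight $1/2$ on its vertices is a fractional independent set. Every tree decomposition has a bag containing three of these vertices, and so of weight at least $3/2$. This is impossible.

Hence Γ is chordal and has a tree decomposition whose bags are cliques. A clique B lies in a bag of every tree decomposition. Thus $\alpha(B)\le\kappa$ for every fractional independent set α, and $\rho^*(B)\le\kappa$. □

## 8. Final remarks

The theorem of [2] extends to fractional hypertree width at the cost of either a single-exponential dependence on the arity or a quasi-polynomial running time with slightly wider features. Neither bound can be improved beyond constants in the exponent. Classification without generating features also extends to bounded submodular and adaptive width, in quasi-polynomial time.

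*Future work.* The results for submodular width are less complete than those for fhw. Theorem 3.1(3) uses features of polylogarithmic ghw, whose submodular width need not be bounded, and we have no matching lower bound for it. We determined the complexity of exact $\mathbf{SUBW}(k)$-Sep only for $k<3/2$; for larger k we do not know whether it is decidable. Finally, our lower bound for fhw requires a small ε. It would be interesting to know whether a large constant increase in width permits polynomial time on all databases.
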